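# Optimal Estimation of Bag-of-Words Similarity: A Capped Quantization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Jin and Zhou (2010) bounded the error with which a random visual vocabulary estimates the similarity of two images. Their bound eventually grows with the vocabulary, and it does not shrink when the similarity is small. In this paper we determine the optimal error up to an absolute constant, for every vocabulary size, number of key points and bound on the mass covered by one word, and for every failure probability $\delta\le1/10$. For similarities at most $\theta$, it is of order $\min\{\theta,\sqrt{\theta w\ln(1/\delta)}\}$, where $w$ is explicit and independent of the dimension. The ordinary histogram does not attain this rate. We show that a one-pass modification does: it caps the votes cast by each key point and received by each word, and still encodes each image separately. On a simple example with $n$ words and $n$ key points per image, capping lowers the failure probability from at least $\exp(-O(n^{1/3}\ln n))$ to $\exp(-\Omega(n))$.

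**Keywords** Bag of words model · Minimax rate · Convex distance inequality

## 1 Introduction

The bag-of-words model describes an image by counting how many of its key points fall near each of $m$ visual words (Sivic and Zisserman, 2003; Csurka et al., 2004). Zhang et al. (2010) gave this description a statistical meaning. When words and key points are random, the normalized inner product $\hat s$ of two histograms estimates a population similarity $s$. Their main result (their Theorem 3) states that if each image has at least $n$ key points, then with probability $1-\delta$

$$|\hat s-s|\le\sqrt{\frac1{2m}\ln\frac2\delta}+2\sqrt{\frac1{2n}\ln\frac{4m^2}{\delta}}.\tag{1}$$

A useful word, however, covers only a small fraction $\tau$ of the key points. Then $s\le\tau^2$, and the right side of (1) exceeds $s$ until both $m$ and $n$ are of order $\tau^{-4}$. The bound also leaves open whether another representation could be more accurate.

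In this paper we find the optimal accuracy and a representation that attains it. Put $t=\ln(5/\delta)$, and let $w$ be the quantity defined in (4) below. When each image has $n$ key points and all ball masses are at most $\tau$, it satisfies

$$w\asymp\Big(\tau+\frac1n\Big)^2\Big(\frac1m+\frac1{n+1/\tau}\Big),\tag{2}$$

where $\asymp$ denotes equality up to absolute constants. We prove that

1. for $s\le\theta$ and $wt\le\theta$, the inner product of two *capped* histograms has error $O(\sqrt{\theta wt})$ (Theorem 2);
2. no estimator has worst-case error of smaller order than $\min\{\theta,\sqrt{\theta wt}\}$ (Theorem 5);
3. the ordinary histogram obeys the same upper bound with an extra term (Theorem 3), which cannot be dropped (Proposition 6);
4. if the two images may be processed together, error $15\sqrt{swt}$ is attainable without knowing $\tau$ or $\theta$ (Theorem 4).

For example, when $m=n$, error $\epsilon\tau^2$ takes $n\asymp t\epsilon^{-2}+t^{1/3}(\epsilon\tau)^{-2/3}$ key points, whereas (1) asks for at least order $t\epsilon^{-2}\tau^{-4}$.

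Section 2 reviews earlier work. Section 3 sets up the model and proves the upper and lower bounds. Section 4 compares the estimators, and Section 5 closes with open questions.

## 2 Related Work

Removing $\ln m$ from (1) is routine. For two distinct images with $n_1$ and $n_2$ key points, one application of the inequality of McDiarmid (1989) to all the variables gives the bound $\sqrt{\frac12(m^{-1}+n_1^{-1}+n_2^{-1})\ln(2/\delta)}$. Comparable additive bounds are standard for mean embeddings computed from random features or landmarks (Sutherland and Schneider, 2015; Kohout, 2026). They do not shrink with $\tau$.

Since $\hat s$ is a three-sample U-statistic, finer bounds are available from Hoeffding (1963), Giné et al. (2000) and Adamczak (2006). Skorski (2020) gives such bounds for the collision estimator. Our Theorem 3 is a bound of this familiar type, and we include it for direct comparison with (1). In these results the higher-order terms carry powers of $t$ larger than $1/2$. The same is true of the median-of-means bound of Joly and Lugosi (2016).

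The closest statistical work concerns testing discrete distributions at high confidence (Diakonikolas et al., 2021). In particular, Gupta and Price (2022) temper the large counts in the collision statistic and obtain Gaussian tails for uniformity testing. Their cells are fixed and disjoint, while ours are random and may overlap arbitrarily.

The closest probabilistic work is the deletion method (Janson and Ruciński, 2004) and the upper-tail inequality for subfamilies of bounded degree in Warnke (2020). The latter has the degree bound in its variance term. Here this can cost a logarithmic factor, which Lemma 2 avoids. That inequality also does not control the amount lost by a particular truncation, which is the subject of Lemma 4.

Truncation itself is an established device. Jégou et al. (2009) damp bursts of visual words in image retrieval, and our encoder is a fractional, bipartite form of the greedy edge-addition rule of Day et al. (2016) from graph privacy. To our knowledge, the minimax rate for bag-of-words similarity, and its attainment by truncating each image separately, are new.

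## 3 Optimal Rates for Bag-of-Words Representation

We begin with the model and the algorithm, continue with the upper bounds, and end with the lower bound.

### 3.1 The Statistical Model

Fix two distinct images. Let the disjoint sets $V_0,V_1,V_2$, of sizes $n_0=m,n_1,n_2$, index the words and the key points of the two images, and let $V$ be their union. The sample $\xi=(\xi_u)_{u\in V}$ consists of independent points of $\mathbb R^d$. Let $P_a$ be the average of the laws of the points indexed by $V_a$.

The model of Zhang et al. (2010), whose proof also treats words and key points as independent, is the case where each group is identically distributed. Our version also covers words taken from the images, provided that they are selected without looking at their values and are left out of the histograms. One simply conditions on the selected indices.

Let $f(x;v)\in[0,1]$ be a measurable quantization function. The main example is the ball indicator $I(\|x-v\|\le\rho)$. For a word $k$ and a key point $l$, write $f_{kl}=f_{lk}=f(\xi_l;\xi_k)$. The similarity and its usual estimate, called QEE by Zhang et al., are

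$$s=\iiint f(x;v)f(x';v)\,dP_0(v)\,dP_1(x)\,dP_2(x'),\qquad \hat s=\frac1m\sum_{k\in V_0}\ \prod_{a=1}^2\Big(\frac1{n_a}\sum_{l\in V_a}f_{kl}\Big).$$

Their kernel variant QKE corresponds to a smoothed $f$, for which $s$ is the smoothed similarity.

Let $\tau_0,\tau_1,\tau_2\in(0,1]$ satisfy

$$\sup_x\int f(x;v)\,dP_0(v)\le\tau_0,\qquad \sup_v\int f(x;v)\,dP_a(x)\le\tau_a\quad(a=1,2).\tag{3}$$

This is no restriction, since $\tau_a=1$ is allowed. For ball indicators, (3) says that each ball of radius $\rho$ has $P_a$-mass at most $\tau_a$. For $L\ge1$ define

$$w(L)=\sum_{a=0}^2\frac1{n_a}\prod_{b\ne a}\Big(\tau_b+\frac L{n_b}\Big),\qquad w=w(1).\tag{4}$$

Note that $w(L)\le L^2w$. Throughout, $\delta\in(0,1)$ and $t=\ln(5/\delta)>1$.

### 3.2 Capped Quantization and Its Error

Fix $L\ge1$, and put $\nu_a=n_a\tau_a$ and $D_a=4(\nu_a+L)$. In Algorithm 1, a key point casts at most $D_0$ votes, and a word receives at most $D_a$ votes from image $a$. We call it Quantization via Capped Estimation, or **QCE**.

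**Algorithm 1** QCE for image $a\in\{1,2\}$

> **Input:** the words, the key points of image $a$, and the caps $D_0,D_a$.
>
> **Output:** a histogram $h_a^*\in\mathbb R^m$.
>
> **Process:**
> 1. Set $c_k=D_a$ for $k\in V_0$ and $c_l=D_0$ for $l\in V_a$.
> 2. For each $(k,l)\in V_0\times V_a$, in any fixed order, set $g_{kl}=g_{lk}=\min\{f_{kl},c_k,c_l\}$ and subtract $g_{kl}$ from $c_k$ and $c_l$.
> 3. Return $h_a^*(k)=n_a^{-1}\sum_{l\in V_a}g_{kl}$.

The estimate is $s^*=\langle h_1^*,h_2^*\rangle/m$. Like QEE, the algorithm evaluates $f$ once for each word and key point, and it never consults the other image.

Our main tool is the following result (Talagrand, 1995, Theorem 4.1.1). Call a sample $\xi$ *close* to a set $A$ of samples if for every $\alpha\in[0,\infty)^V$ there is an $\eta\in A$ with

$$\sum_{u:\,\xi_u\ne\eta_u}\alpha_u\le2\sqrt t\,\|\alpha\|,$$

where $\|\cdot\|$ is the Euclidean norm.

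**Theorem 1** *(Convex Distance Inequality) For every product probability measure and every Borel set $A$,*
$$\Pr(A)\,\Pr(\xi\text{ is not close to }A)\le e^{-t}.$$

#### 3.2.1 Weightings of Bounded Degree

If $s=0$, all the estimators of Section 3.2 vanish almost surely, so assume $s>0$. Put

$$M=n_0n_1n_2,\qquad S=Ms,\qquad B_a=\prod_{b\ne a}(\nu_b+L),\qquad W_L=B_0+B_1+B_2=Mw(L),$$

$$\sigma=\sqrt{SW_1}=M\sqrt{sw},\qquad r=16e^{-L}S.$$

A *triple* is a set $T=\{k,l,l'\}$ with $k\in V_0$, $l\in V_1$ and $l'\in V_2$. Let $H_T=f_{kl}f_{kl'}$. A *weighting* of the sample $\xi$ is a family $z=(z_T)$ with $0\le z_T\le H_T(\xi)$. Its mass is $|z|=\sum_Tz_T$, and its degrees are $d_z(u)=\sum_{T\ni u}z_T$. It is *$c$-bounded* if $d_z(u)\le cB_a$ for all $a$ and all $u\in V_a$. Note that $|H|=M\hat s$ and $\mathbb E|H|=S$.

A *constraint* is a pair $(u,b)$ in which either $u$ is a word and $b\in\{1,2\}$, or $u$ is a key point and $b=0$. Its *load* is $F(u,b)=\sum_{u'\in V_b}f_{uu'}$. The constraints of a triple $T$ are the four with $u\in T$. The triple is *crowded* if one of them has $F(u,b)>D_b/2$.

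Let $R$ be the mass of $H$ on crowded triples, and let $H^\circ$ be the restriction of $H$ to the other triples. Then $d_{H^\circ}(u)\le\prod_{b\ne a}(D_b/2)$ for $u\in V_a$, so $H^\circ$ is 4-bounded.

**Lemma 1** *We have $\mathbb ER\le4e^{-L}S$. Moreover, the set*
$$A=\big\{\xi:\ \big||H|-S\big|\le3\sigma,\ \ \|d_H\|\le3\sigma,\ \ R\le r\big\}$$
*has probability at least $1/2$, and $\xi$ is close to $A$ with probability at least $1-2e^{-t}$.*

*Proof* Disjoint triples are independent, so

$$\operatorname{Var}|H|\le\mathbb E\sum_{T,T'}|T\cap T'|H_TH_{T'}=\mathbb E\|d_H\|^2=\sum_T\mathbb E\Big[H_T\sum_{u\in T}d_H(u)\Big].$$

Condition on the three points of $T=\{k,l,l'\}$. The two factors of $d_H(k)=F(k,1)F(k,2)$ are then independent, with means at most $1+\nu_1$ and $1+\nu_2$. For $d_H(l)=\sum_{k'}f_{k'l}F(k',2)$, integrate first over the other points of $V_2$ and then over the other words. This bounds its conditional mean by $(1+\nu_0)(1+\nu_2)$. The case of $l'$ is symmetric. Hence the display is at most $SW_1=\sigma^2$.

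Under the same conditioning, the load of a constraint $(u,b)$ of $T$ is at most $1+Y$, where $Y$ is a sum of independent $[0,1]$-valued variables and $\mathbb EY\le\nu_b$. Thus $\mathbb Ee^Y\le e^{(e-1)\nu_b}\le e^{2\nu_b}$. A load above $D_b/2$ forces $Y>2\nu_b+L$, which has probability at most $e^{-L}$. Multiplying by $H_T$ and summing over the four constraints and over $T$ gives $\mathbb ER\le4e^{-L}S$.

The inequalities of Chebyshev and Markov now give $\Pr(A^c)\le\frac19+\frac19+\frac14<\frac12$. The last claim follows from Theorem 1. ∎

The next lemma bounds all weightings from above at once. The level $L$ does not enter its leading term.

**Lemma 2** *Let $\xi$ be close to $A$. Every weighting $z$ of $\xi$ satisfies*
$$|z|\le S+3\sigma+2\sqrt t\,\|d_z\|.\tag{5}$$
*If $z$ is $c$-bounded, then $|z|\le S+9\sigma\sqrt t+8ctW_L$.*

*Proof* Choose $\eta\in A$ for $\alpha=d_z$. Let $z'$ be the restriction of $z$ to the triples on which $\xi$ and $\eta$ agree. Then $|z-z'|\le2\sqrt t\|d_z\|$. Since $z'$ is a weighting of $\eta$, we have $|z'|\le S+3\sigma$ and $\|d_{z'}\|\le3\sigma$. This proves (5).

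If $z$ is $c$-bounded, then

$$\|d_z\|^2-\|d_{z'}\|^2\le2\langle d_z,d_{z-z'}\rangle=2\sum_T(z_T-z'_T)\sum_{u\in T}d_z(u)\le4cW_L\sqrt t\,\|d_z\|.$$

Hence $\|d_z\|\le3\sigma+4cW_L\sqrt t$. Insert this in (5) and use $t\ge1$. ∎

**Lemma 3** *With probability at least $1-2e^{-t}$, the sample has a 4-bounded weighting $z$ with $\|d_z\|\le3\sigma$ and $|z|\ge S-9\sigma\sqrt t-r$.*

*Proof* Let $C$ be the set of samples with no such weighting, and suppose that $\Pr(C)>2e^{-t}$. By Theorem 1, the samples not close to $C$ have probability less than $1/2$. So some $\eta\in A$ is close to $C$.

Choose $\xi\in C$ for $\alpha=d_{H^\circ(\eta)}$, a vector of norm at most $3\sigma$. Restrict $H^\circ(\eta)$ to the triples on which $\xi$ and $\eta$ agree. The result is a 4-bounded weighting $z$ of $\xi$ with $\|d_z\|\le3\sigma$ and $|z|\ge(S-3\sigma-r)-6\sigma\sqrt t$. This contradicts $\xi\in C$. ∎

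#### 3.2.2 Error of the Capped Histogram

The weighting in Lemma 3 is chosen with both images in view. Algorithm 1 sees only one image and may spend its votes badly. We now show that it loses little. The reason is that each lost vote is explained by votes that were kept, and the caps prevent any one point from appearing in too many of these explanations.

**Lemma 4** *Let $\xi$ be close to $A$, and let $z$ be a 4-bounded weighting of $\xi$. Then*
$$Ms^*\ge|z|-2r-256\,tW_L.$$

*Proof* Every constraint $(u,b)$ satisfies $\sum_{u'\in V_b}g_{uu'}\le D_b$. Call it *tight* if equality holds. If $g_{kl}<f_{kl}$ with $l\in V_a$, then $(k,a)$ or $(l,0)$ is tight. So a triple $T=\{k,l,l'\}$ with no tight constraint has $g_{kl}g_{kl'}=H_T\ge z_T$. Let $y$ be the restriction of $z$ to the triples that have a tight constraint. Then $Ms^*\ge|z|-|y|$, and it remains to bound $|y|$.

For each such triple $T$, choose one of its tight constraints $(u,b)$. Define a probability vector $\pi_T$, supported on $V_b$, by $\pi_T(u')=g_{uu'}/D_b$. Put

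$$\alpha=\sum_Ty_T(\mathbf 1_T+2\pi_T).$$

Fix any $b$ and $u'\in V_b$, and let $a$ range over the at most two groups for which $(u',a)$ is a constraint. Since $B_aD_a=B_bD_b$,

$$\sum_Ty_T\pi_T(u')\le\sum_a\sum_{u\in V_a}d_y(u)\frac{g_{uu'}}{D_b}\le\sum_a\frac{4B_aD_a}{D_b}\le8B_b.$$

Therefore $\alpha_{u'}\le20B_b$, and

$$\|\alpha\|^2=\sum_Ty_T\langle\mathbf 1_T+2\pi_T,\alpha\rangle\le60W_L|y|.$$

Choose $\eta\in A$ for this $\alpha$, and let $J=\{u:\xi_u\ne\eta_u\}$. A triple that meets $J$, or has $\pi_T(J)\ge1/2$, contributes at least $y_T$ to $\sum_{u\in J}\alpha_u$. These triples thus have total $y$-mass at most $2\sqrt t\|\alpha\|\le16\sqrt{tW_L|y|}$.

Any other triple $T$ in the support of $y$ has $y_T\le H_T(\eta)$. In the sample $\eta$, its chosen constraint $(u,b)$ has load at least

$$\sum_{u'\in V_b\setminus J}g_{uu'}=D_b\big(1-\pi_T(J)\big)>D_b/2.$$

So these triples are crowded in $\eta$, and their total $y$-mass is at most $R(\eta)\le r$. Altogether,

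$$|y|\le r+16\sqrt{tW_L|y|}\le r+\tfrac12|y|+128\,tW_L,$$

which gives $|y|\le2r+256\,tW_L$. ∎

These lemmas yield our main upper bound.

**Theorem 2** *For every $L\ge1$, with probability at least $1-\delta$,*
$$|s^*-s|\le9\sqrt{swt}+48e^{-L}s+256\,t\,w(L).\tag{6}$$
*In particular, if $\epsilon\in(0,1]$ and $L=1+\ln(1/\epsilon)$, then for every $\theta\ge s$,*
$$\Pr\big(|s^*-s|>404\,\epsilon\theta\big)\le5\exp(-\epsilon^2\theta/w).\tag{7}$$

*Proof* With probability at least $1-4e^{-t}$, the sample is close to $A$ and has a weighting as in Lemma 3. The products $g_{kl}g_{kl'}$ form a 16-bounded weighting of mass $Ms^*$, so Lemma 2 gives $Ms^*\le S+9\sigma\sqrt t+128\,tW_L$. Lemmas 3 and 4 give $Ms^*\ge S-9\sigma\sqrt t-3r-256\,tW_L$. Dividing by $M$ proves (6).

For (7), take $t=\epsilon^2\theta/w$. There is nothing to prove if $t\le\ln5$. Otherwise, the right side of (6) is at most $(9+48/e+256L^2\epsilon)\epsilon\theta$. Since $L^2\epsilon=L^2e^{1-L}\le4/e$, this is at most $404\,\epsilon\theta$. ∎

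**Remark** The caps in (7) depend on the mass bounds and the desired relative accuracy, but not on $s$, $\theta$ or $\delta$. For $N$ images, each histogram is computed once, and (6) holds for all pairs of distinct images simultaneously with $t=\ln(5N^2/\delta)$. The resulting similarity matrix is a Gram matrix, so it can be passed to a linear classifier as before.

#### 3.2.3 Error of the Ordinary Histogram

The same lemmas apply to the estimator in (1).

**Theorem 3** *With probability at least $1-\delta$,*
$$|\hat s-s|\le48\sqrt{swt}+64\,t\,w(t).$$

*Proof* Take $L=t+\ell$ with $\ell\ge0$. By Lemma 1 and Markov's inequality, $R\le4e^{-\ell}S$ with probability at least $1-e^{-t}$. Bound $|H|=|H^\circ|+R$ from above by Lemma 2, and from below by Lemma 3, where now $r\le4e^{-\ell}S$. With probability at least $1-5e^{-t}$ we obtain

$$|\hat s-s|\le9\sqrt{swt}+4e^{-\ell}s+32\,t\,w(t+\ell).$$

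The expansion $W_L=\sum_{a<b}\nu_a\nu_b+2L\sum_a\nu_a+3L^2$ shows that

$$w(t+\ell)\le2w(t)+\max\{\ell,2\ell^2\}\,w.$$

If $wt\ge s$, take $\ell=0$ and use $s\le\sqrt{swt}$. Otherwise choose $e^{-\ell}=\sqrt{wt/s}$, so that $e^{-\ell}s=\sqrt{swt}$ and $wt=e^{-\ell}\sqrt{swt}$. The claim follows because $\max\{\ell,2\ell^2\}e^{-\ell}\le8e^{-2}$ and $13+256e^{-2}<48$. ∎

**Remark** This bound decreases in $m$ for all values of the other parameters. The growth of (1) with $m$ is therefore an artifact of its proof, and it does not explain the loss of accuracy sometimes observed with large vocabularies.

#### 3.2.4 Unknown Ball Masses

QCE needs the bounds $\tau_a$. If both images are available, the caps can be replaced by a penalty, in the spirit of sample variance penalization (Maurer and Pontil, 2009). Define

$$s^\dagger=\frac1M\max_{0\le z\le H}\big(|z|-2\sqrt t\,\|d_z\|\big).$$

This is a concave maximization whose only tuning parameter is $\delta$.

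**Theorem 4** *For any $\tau_0,\tau_1,\tau_2$ satisfying (3), with probability at least $1-\delta$,*
$$|s^\dagger-s|\le15\sqrt{swt}.$$

*Proof* Fix $L$. With probability at least $1-4e^{-t}$, inequality (5) gives $Ms^\dagger\le S+3\sigma$, and the weighting of Lemma 3 gives $Ms^\dagger\ge S-15\sigma\sqrt t-16e^{-L}S$. Neither $s^\dagger$ nor $\sigma$ depends on $L$, so we may let $L\to\infty$. ∎

### 3.3 A Matching Lower Bound

Now let $f$ be the ball indicator, for any $d\ge1$ and $\rho>0$, and let each group be identically distributed. Integrating out any two of the three variables shows that (3) implies

$$s\le\theta_{\max}:=\tau_0\tau_1\tau_2/\max_a\tau_a.$$

For $0<\theta\le\theta_{\max}$, let $\mathcal R(\theta,\delta)$ be the infimum of all $\Delta$ with the following property: some estimator, computed from the whole sample, is within $\Delta$ of $s$ with probability at least $1-\delta$ whenever (3) holds and $s\le\theta$.

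We use the inequality of Bretagnolle and Huber (1979): the two error probabilities of any test between laws $Q_+$ and $Q_-$ sum to at least $\frac12\exp(-\mathrm{KL}(Q_+\|Q_-))$. The construction below adapts the random-sign perturbation of Paninski (2008) to three samples.

**Theorem 5** *For all $n_0,n_1,n_2\ge1$, all $\tau_0,\tau_1,\tau_2\in(0,1]$, all $0<\theta\le\theta_{\max}$ and all $0<\delta\le1/10$,*
$$2^{-10}\min\{\theta,\sqrt{\theta wt}\}\le\mathcal R(\theta,\delta)\le15\min\{\theta,\sqrt{\theta wt}\}.$$
*This order is attained by QCE when $wt\le\theta$, and by the zero estimator otherwise.*

*Proof* The upper bound follows from Theorem 4 and the zero estimator. For QCE, use (7) with $\epsilon=\sqrt{wt/\theta}$. We turn to the lower bound.

*Parameters.* For nonempty $I\subseteq\{0,1,2\}$, put $w_I=\prod_{i\in I}n_i^{-1}\prod_{i\notin I}\tau_i$. Expanding (4) gives $w=\sum_I|I|w_I$, so we can fix $I$ with $w_I\ge w/12$. Fix $a\in I$, and call the other two indices $b$ and $c$. Put

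$$K=\lfloor1/\max_i\tau_i\rfloor,\qquad\mu_a=\tau_a\theta/\theta_{\max},\qquad\mu_b=\tau_b,\qquad\mu_c=\tau_c.$$

Then $K\mu_i\le1$ for each $i$, and $\theta':=K\mu_0\mu_1\mu_2$ lies in $[\theta/2,\theta]$. Let $\epsilon=\frac1{16}\min\{1,\sqrt{wt/\theta}\}$.

*Distributions.* All mass is placed on finitely many sites at mutual distances greater than $2\rho$. There are $K$ blocks, each with eight sites indexed by $\omega=(\omega_0,\omega_1,\omega_2)\in\{\pm1\}^3$. Given signs $\beta_p,\gamma_p$ for each block $p$, and a hypothesis $\pm$, assign masses in block $p$ as follows:

- $P_b$ gives mass $\mu_b/2$ to each of the two sites with $\omega_a=1$ and $\omega_b=\beta_p$;
- $P_c$ gives mass $\mu_c/2$ to each of the two sites with $\omega_a=1$ and $\omega_c=\gamma_p$;
- $P_a$ gives mass $\mu_a(1\pm\epsilon\beta_p\gamma_p\omega_0\omega_1\omega_2)/8$ to each site $\omega$.

Each block has $P_i$-mass $\mu_i$. The remaining mass of $P_i$ is spread, in fixed atoms of size at most $\tau_i$, over further sites used by no other distribution. Then (3) holds. Exactly one site in each block is charged by all three distributions. Hence, for all signs,

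$$s=s_\pm:=\theta'(1\pm\epsilon)/32\le\theta.$$

Let the $\beta_p$ be independent uniform signs if $b\in I$, and equal to $1$ otherwise. Choose the $\gamma_p$ independently in the same way, according to whether $c\in I$. Let $Q_\pm$ be the resulting mixture laws of the sample.

*Divergence.* Label each sample point by its block, or by its site if it lies in no block. The law of the labels depends on neither the hypothesis nor the signs. Given the labels, the blocks are independent. Let $N_{i,p}$ be the number of points of group $i$ in block $p$.

Revealing the signs can only increase the divergence. So block $p$ contributes at most

$$N_{a,p}\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2N_{a,p}.$$

If $b\in I$ and $N_{b,p}=0$, the block contributes nothing, because reversing $\beta_p$ exchanges the two hypotheses on it. The same holds for $c$. In all cases the contribution is therefore at most $3\epsilon^2\prod_{i\in I}N_{i,p}$. The labels of different groups are independent, and $\mu_i=\tau_i$ for $i\notin I$. Thus

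$$\mathrm{KL}(Q_+\|Q_-)\le3\epsilon^2K\prod_{i\in I}n_i\mu_i=\frac{3\epsilon^2\theta'}{w_I}\le\frac{36\epsilon^2\theta}{w}\le\frac{36}{256}\,t<\frac t5.\tag{8}$$

*Testing.* Suppose an estimator has the defining property for some $\Delta<\theta'\epsilon/32$. Choosing the nearer of $s_+$ and $s_-$ gives a test with both error probabilities at most $\delta$. Hence

$$\mathrm{KL}(Q_+\|Q_-)\ge\ln\frac1{4\delta}=t-\ln20\ge\frac t5,$$

where we used $t\ge\ln50$. This contradicts (8). Therefore $\mathcal R(\theta,\delta)\ge\theta\epsilon/64$, as claimed. ∎

**Remark** For $\tau_0=\tau_1=\tau_2=\tau$ and $n_1=n_2=n$, definition (4) reads $w=\frac1m(\tau+\frac1n)^2+\frac2n(\tau+\frac1m)(\tau+\frac1n)$, which gives (2). In the range $wt\le\theta$, the optimal error thus falls like $m^{-1/2}$ until $m\asymp n+1/\tau$. Beyond that size, further words change only the constant.

## 4 Comparison of the Estimators

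We compare the methods analytically and report no experiments. Take $m=n_1=n_2=n$ and $\tau_0=\tau_1=\tau_2=\tau$, and ask for error $\epsilon\tau^2$, with $\epsilon<2^{-10}$ and $\delta\le1/10$. The table gives the order of $n$ that each guarantee requires.

| Guarantee | Order of $n$ |
|---|---|
| QEE, by (1) with $\ln m$ removed | $t\epsilon^{-2}\tau^{-4}$ |
| QEE, by Bernstein's inequality for U-statistics | $t\epsilon^{-2}\tau^{-2}$ |
| Median of QEE over order $t$ disjoint subsamples, using $\operatorname{Var}\hat s\le sw$ | $t\epsilon^{-2}+t(\epsilon\tau)^{-2/3}$ |
| QEE, by Theorem 3 | $t\epsilon^{-2}+t^{1/3}(\epsilon\tau)^{-2/3}+t\epsilon^{-1/3}\tau^{-2/3}$ |
| **QCE, by Theorem 2; necessary by Theorem 5** | $t\epsilon^{-2}+t^{1/3}(\epsilon\tau)^{-2/3}$ |

No sharper analysis can make QEE optimal. The obstruction is the familiar clustering effect in upper tails (Warnke, 2020; Gupta and Price, 2022).

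**Proposition 6** *Let $m=n_1=n_2=n\ge2$, and let $P_0=P_1=P_2$ be uniform on $n$ sites at mutual distances greater than $2\rho$. For the ball indicator, with $\tau_a=1/n$ and $L=5$,*
$$\Pr(|\hat s-s|\ge s)\ge n^{-3\lceil(2n)^{1/3}\rceil},\qquad\Pr(|s^*-s|\ge s)\le5\exp(-10^{-5}n).$$

*Proof* Here $s=n^{-2}$. Put $q=\lceil(2n)^{1/3}\rceil\le n$. With probability $n^{-3q}$, the first $q$ points of each group all lie at the first site. In that case $\hat s\ge q^3/n^3\ge2s$.

For QCE we have $w=12n^{-3}$ and $w(5)=108n^{-3}$. Take $t=10^{-5}n$, the claim being trivial if $t\le\ln5$. The right side of (6) is then at most $(0.10+0.33+0.28)s<s$. ∎

## 5 Conclusion

We have replaced the consistency bound (1) by matching upper and lower bounds in the vocabulary size, the numbers of key points, the ball masses, the size of the similarity and the confidence level. The optimal rate is out of reach for the ordinary histogram. It is attained by a capped histogram that has the same length and the same order of computational cost.

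Our constants are not optimized, and for ball masses near one the elementary bound of Section 2 is numerically better. Two questions remain. The first is whether the caps can be learned from the data while each image is still encoded separately. The second is whether a similar theory holds for a vocabulary fitted by K-means to the same key points.
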